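\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rres}{r_{\mathrm{res}}}

\title{Minimal Subsystem Energy under Gyroscopic Interconnection:\\ an Exact Formula for Two Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gyroscopic interconnection moves energy between two undamped linear oscillators. The least energy left in the host oscillator is measured by the inscribed radius of its phase-plane trajectory. Juchem and Loccufier studied this radius for identical oscillators, an impulsive disturbance and commensurate modal frequencies, and expressed it as a minimum over all turning points of the host.

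We determine the radius for every non-zero coupling, every detuning and every initial state. When both modes are excited and their frequencies are commensurate, it is the smallest of at most three values of two explicit monotone functions, whatever the order of the resonance. With the two end values added, the same formula gives the minimum over any finite run of consecutive beats, with or without resonance. The minimum need not occur at a turning point.

For the impulse response of identical oscillators, we find the minimum in each beat. At resonance, a congruence identifies the deepest beat, and an elementary expression gives the radius to within $1.2\%$. These results determine the best containment design for identical oscillators under a bound on the beat ratio. We also prove that, for every non-zero coupling, a suitable detuning absorbs an impulse completely during the first beat.
\end{abstract}

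\section{Introduction}
Skew-symmetric velocity couplings are a standard ingredient of passivity-based control \cite{Ortega}. They do no net work, so they can route vibration energy from a structure to a controller \cite{JuchemVMS}. To size such a coupling, one needs to know how much energy stays in the structure and when the lowest level is reached.

Juchem and Loccufier \cite{JL} introduced the inscribed radius for this purpose. They consider the impulse response of two identical oscillators whose modal frequencies have a rational ratio $\tau/\sigma$, in lowest terms. They show that the radius vanishes exactly when $\tau-\sigma\equiv2\pmod4$. For the other ratios, their main theorem \cite[Theorem~2]{JL} places the minimum at a turning point next to some node of the beat envelope. It does not identify the node or the value, and its proof uses small-envelope approximations. Other initial states, detuned oscillators and finite horizons are not covered.

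This paper removes these restrictions. We describe each beat by the time lag between the two modes. A comparison argument confines the minimisers to two explicit arcs in the plane of the modal phases, and monotonicity along these arcs leaves three candidates.

The closest mathematical precedent is Neuwirth's study of the maximum modulus of a trigonometric trinomial \cite{Neuwirth}. There, symmetries reduce the phases to one distance to a lattice, and the maximum is monotone in that distance. We use the same type of reduction. His theorems do not apply here, since $q+\mathrm{i}\dot q$ has four frequencies and we seek its minimum modulus. Complete energy transfer is classical for weakly coupled resonant oscillators (see \cite{Aubry}) and for coupled circuits with special frequency ratios \cite{Finkelstein}. It can also be achieved by time-dependent protocols \cite{Lu}. Our absorption result uses constant parameters and allows any non-zero coupling.

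The paper contributes: (i) an exact formula for the minimal host energy, for any detuning and any state exciting both modes (Theorem~\ref{thm:main}), together with the criterion for it to vanish (Theorem~\ref{thm:degenerate}); (ii) in the setting of \cite{JL}, the value of the minimum and the beats in which it occurs (Theorems~\ref{thm:tuned} and~\ref{thm:closed}); and (iii) absorption and containment designs for impulsive disturbances (Theorems~\ref{thm:absorb} and~\ref{thm:contain}). Remark~\ref{rem:compare} explains which parts of \cite[Theorem~2]{JL} are confirmed and which part needs correction.

\section{Model and Resonant pairs}
\subsection{Detuned model}
Let the host $q$ and the controller $z$ obey
\begin{equation}\label{eq:model}
\ddot q+n\dot z+q=0,\qquad \ddot z-n\dot q+\omega^2z=0,
\end{equation}
with $\omega>0$ and $n\ne0$. Changing the sign of $z$ if necessary, we take $n>0$. The model of \cite{JL} is the \emph{tuned} case $\omega=1$. The host energy is $R/2$, where $R=r^2=q^2+\dot q^2$. A \emph{turning point} is an instant with $\dot q=0$.

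The modal frequencies are the positive roots of $(1-\Omega^2)(\omega^2-\Omega^2)=n^2\Omega^2$. They satisfy
\begin{equation}\label{eq:freq}
\Omega_2<1<\Omega_1,\qquad \Omega_1\Omega_2=\omega,\qquad (\Omega_1\pm\Omega_2)^2=(1\pm\omega)^2+n^2 .
\end{equation}
Put $k_1=\Omega_1^2-1$ and $k_2=1-\Omega_2^2$. Both are positive, and
\begin{equation}\label{eq:k}
k_1k_2=n^2,\qquad \Omega_2k_1-\Omega_1k_2=(\Omega_1+\Omega_2)(\omega-1).
\end{equation}
The modal coordinates
\[
y_1=\frac{k_2q+n\dot z}{k_1+k_2},\qquad y_2=\frac{k_1q-n\dot z}{k_1+k_2}
\]
satisfy $q=y_1+y_2$ and $\ddot y_i=-\Omega_i^2y_i$. Let $A_i$ be the amplitude of $y_i$, and set $V_i=\Omega_iA_i$ and $v_i=\dot y_i$. If only one mode is excited, the host trajectory is an ellipse with inscribed radius $A_1$ or $V_2$. From now on we assume $A_1,A_2>0$.

Choose real phases $\chi=(\chi_1,\chi_2)$ such that
\begin{equation}\label{eq:phases}
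y_i=A_i\sin\chi_i,\qquad v_1=V_1\cos\chi_1,\qquad v_2=-V_2\cos\chi_2,\qquad \dot\chi=(\Omega_1,-\Omega_2).
\end{equation}
We regard $q$, $R$ and their time derivatives as functions on the whole $\chi$-plane. With $g=k_1y_1-k_2y_2=-(q+\ddot q)$,
\begin{equation}\label{eq:Rdot}
\dot R=-2\dot q\,g,\qquad \ddot R=-2\ddot q\,g-2\dot q\,\dot g .
\end{equation}

\subsection{Beats, lags and resonant pairs}
The maps
\begin{equation}\label{eq:sym}
\chi\mapsto\pm\bigl(\chi-\pi(i,\,2j-i)\bigr),\qquad i,j\in\Z,
\end{equation}
form a group, and points related by one of them are called \emph{equivalent}. These maps preserve $R$, $\ddot R$, $|\dot q|$ and $|g|$. They allow us to reduce each phase modulo $2\pi$, and to reverse the signs of the vectors $(y_1,y_2)$ and $(v_1,v_2)$ independently.

\begin{definition}[Lag and beat]
The \emph{lag} of a point $\chi$ is $\ell(\chi)=\chi_1/\Omega_1+\chi_2/\Omega_2$. It has a constant value $\lambda$ along the motion. Put $w=\frac\pi2(\Omega_2^{-1}-\Omega_1^{-1})$. The $j$th \emph{beat} and its \emph{lag set} are
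\[
B_j=\{t\in\R:|\chi_1(t)+\chi_2(t)-2\pi j|\le\pi\},\qquad
L_j=\pm(\lambda-2\pi j/\Omega_2)+2w\Z ,
\]
where both signs are included.
\end{definition}

The beats are consecutive intervals of length $2\pi/(\Omega_1-\Omega_2)$. As in \cite{JL}, coprime integers $\tau>\sigma\geq1$ with $\Omega_1/\Omega_2=\tau/\sigma$ form a \emph{resonant pair}. We then write $\delta=\tau-\sigma$ and $a=\tau+\sigma$. The motion is periodic, and $\rres=\min_t r(t)$ is the \emph{resonant inscribed radius}.

\begin{proposition}[Reduction to a strip]\label{prop:strip}
Let $X$ be a point of the strip $\Sigma=\{\chi:|\chi_1+\chi_2|\le\pi\}$.
\begin{enumerate}
\item If $\ell(X)\in L_j$, then $X$ is equivalent to $\chi(t)$ for some $t\in B_j$.
\item If $X$ is equivalent to $\chi(t)$, then $t\in B_j$ and $\ell(X)\in L_j$ for some $j$.
\end{enumerate}
In both cases one may require $|X_1+X_2|=|\chi_1(t)+\chi_2(t)-2\pi j|$. At a resonant pair,
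\begin{equation}\label{eq:Lres}
\bigcup_{j\in\Z}L_j=\pm\lambda+\frac{\pi\gcd(2,\delta)}{\tau\Omega_2}\,\Z .
\end{equation}
\end{proposition}

\begin{proof}
The map \eqref{eq:sym} sends the line $\{\chi(t):t\in\R\}$ onto the line $\ell=\pm(\lambda-2\pi j/\Omega_2+2wi)$. The coordinates of the image of $\chi(t)$ have sum $\pm(\chi_1(t)+\chi_2(t)-2\pi j)$. Hence this image lies in $\Sigma$ exactly when $t\in B_j$, which proves both parts. At resonance, $2\pi/\Omega_2$ and $2w$ are $2\tau$ and $\delta$ times $\pi/(\tau\Omega_2)$, and $\gcd(2\tau,\delta)=\gcd(2,\delta)$.
\end{proof}

\begin{definition}[Window]
A \emph{window} $W$ is a union of finitely many consecutive beats or, at a resonant pair, the union $\R$ of all beats. Its lag set $L$ is the union of the corresponding $L_j$. We write $r_W=\min_{t\in W}r(t)$, so that $r_\R=\rres$.
\end{definition}

The set $L$ is symmetric and $2w$-periodic, with finitely many points per period. Its least non-negative element $\ell_0$ therefore lies in $[0,w]$.

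\section{Subsystem Projection: the inscribed circle}
\subsection{Two monotone profiles}
By \eqref{eq:Rdot}, the host energy is stationary when $\dot q=0$ or $g=0$. We single out one arc of each kind.

For the first, let $m=\min(V_1,V_2)$ and $S_i(v)=\sqrt{V_i^2-v^2}$, and define
\begin{equation}\label{eq:P}
P(v)=\Bigl(-\arccos\frac v{V_1},\ \arccos\frac v{V_2}\Bigr),\qquad
f(v)=\frac{S_2(v)}{\Omega_2}-\frac{S_1(v)}{\Omega_1},\qquad 0\le v\le m.
\end{equation}
At $P(v)$ we have $q=f(v)$, $\dot q=0$ and $\ddot q=\Omega_1S_1-\Omega_2S_2$. Let $\Gamma_P$ be the set of points $P(v)$ with $\ddot q\ge0$. It is empty if $\Omega_1V_1<\Omega_2V_2$. Otherwise it is the arc $0\le v\le\bar v$, where we define $\bar v$ and a distinguished parameter $v_*$ by
\begin{equation}\label{eq:vbar}
\bar v^2=\min\Bigl\{m^2,\frac{\Omega_1^2V_1^2-\Omega_2^2V_2^2}{\Omega_1^2-\Omega_2^2}\Bigr\},\qquad
v_*^2=\min\Bigl\{\bar v^2,\max\Bigl\{0,\frac{\Omega_1^2V_2^2-\Omega_2^2V_1^2}{\Omega_1^2-\Omega_2^2}\Bigr\}\Bigr\},
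\end{equation}
with $\bar v,v_*\geq0$. Put $\ell_*=\ell(P(v_*))$. Note that $\bar v=m=V_2$ when $V_1\ge V_2$.

For the second, let $\kappa=k_1A_1/(k_2A_2)$. For $\phi\in[0,\pi]$ with $\kappa\sin\phi\le1$, define
\[
Q(\phi)=\bigl(\phi,\ \arcsin(\kappa\sin\phi)\bigr).
\]
At these points $g=0$. Let $\Gamma_Q$ be the arc $0\le\phi\le\bar\phi$, where
\[
\bar\phi=\begin{cases}
\arcsin(1/\kappa),&\kappa\ge1,\\[1ex]
\arccos\Bigl(-\min\Bigl\{1,\dfrac{\Omega_2\sqrt{1-\kappa^2}}{\kappa\sqrt{\Omega_1^2-\Omega_2^2}}\Bigr\}\Bigr),&\kappa<1.
\end{cases}
\]

\begin{proposition}[Profiles]\label{prop:profiles}
Both arcs lie in $\Sigma$ and can be parametrised by the lag.
\begin{enumerate}
\item If $\Gamma_P$ is non-empty, then $q=F(\ell)$ on it, with $F$ strictly increasing on $[\ell(P(\bar v)),w]$. The function $|F|$ decreases strictly up to $\ell_*$ and increases strictly after it.
\item On $\Gamma_Q$ we have $r=G(\ell)$, with $G$ strictly increasing on $[0,\ell(Q(\bar\phi))]$ and $G(0)=|V_1-V_2|$. Moreover, $\Gamma_Q$ consists exactly of the points $Q(\phi)$ with $\dot g\ge0$.
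\end{enumerate}
\end{proposition}

\begin{proof}
The points $P(v)$, and the points $Q(\phi)$ with $\phi\le\pi/2$, lie in the square $K=[-\pi/2,\pi/2]^2\subset\Sigma$. On the rest of $\Gamma_Q$ we have $\kappa<1$, so $0\le\chi_2\le\pi-\phi$. Thus both arcs lie in $\Sigma$.

For $0<v<\bar v$,
\[
\frac{d\ell}{dv}=\frac1{\Omega_1S_1}-\frac1{\Omega_2S_2}<0,\qquad \frac{df}{dv}=v\,\frac{d\ell}{dv}<0 .
\]
Comparing the squares of the two terms in \eqref{eq:P} shows that $f(v)$ has the sign of
\begin{equation}\label{eq:signf}
\Omega_1^2V_2^2-\Omega_2^2V_1^2-(\Omega_1^2-\Omega_2^2)v^2 .
\end{equation}
Hence $|f|$ is smallest on $[0,\bar v]$ at $v_*$, and Part~1 follows.

At $Q(\phi)$,
\[
\dot g=k_2A_2\Bigl(\kappa\Omega_1\cos\phi+\Omega_2\sqrt{1-\kappa^2\sin^2\phi}\Bigr).
\]
This is non-negative for $\phi\le\pi/2$. For $\phi>\pi/2$ it has the sign of $\Omega_2^2(1-\kappa^2)-\kappa^2(\Omega_1^2-\Omega_2^2)\cos^2\phi$. So $\dot g\ge0$ exactly when $\phi\le\bar\phi$. For $0<\phi<\bar\phi$ we have $\dot g>0$, $q>0$ and $v_2<0$, and
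\[
\frac{d\ell}{d\phi}=\frac{\dot g}{\Omega_1\Omega_2k_2A_2\cos\chi_2}>0 .
\]
At these points $\dot R=0$, so the differentials of $R$ and $\ell$ both vanish on $(\Omega_1,-\Omega_2)$ and are proportional. Using $y_1=k_2q/(k_1+k_2)$, we obtain along the arc
\[
\frac{dR}{d\ell}=\Omega_1\frac{\partial R}{\partial\chi_1}
=2(qv_1-\Omega_1^2y_1\dot q)
=\frac{2q}{k_1+k_2}\Bigl(\Omega_2^2\dot g-(\Omega_1^2-\Omega_2^2)k_2v_2\Bigr)>0 .\qedhere
\]
\end{proof}

Evaluating $F$ or $G$ thus amounts to solving one strictly monotone scalar equation on a known interval.

\subsection{Inscribed circle for arbitrary states}
We first decide when the circle degenerates. Set
\[
r_\infty=\max\{0,\ A_1-A_2,\ V_2-V_1\}.
\]

\begin{theorem}[Degenerate and non-resonant circles]\label{thm:degenerate}
We have $r(t)\ge r_\infty$ for all $t$. If $\Omega_1/\Omega_2$ is irrational, then $\inf_{t\ge0}r(t)=r_\infty$. For any window, $r_W=0$ if and only if $r_\infty=0$ and $\ell_*\in L$.
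\end{theorem}

\begin{proof}
The length of $(y_1,v_1)$ lies in $[A_1,V_1]$, and that of $(y_2,v_2)$ lies in $[V_2,A_2]$. The triangle inequality gives $r\ge r_\infty$. If $r_\infty>0$, equality holds at $P(0)$ or at $Q(0)$. If $r_\infty=0$, then $\bar v=m=V_2$, and \eqref{eq:signf} is non-negative at $v=0$ and non-positive at $v=m$. So $v_*$ is the unique zero of $f$, and equality holds at $P(v_*)$. For an irrational ratio, the forward orbit is dense modulo $2\pi$ by Kronecker's theorem, which gives the infimum.

At a zero of $R$ we have $y_1=-y_2$ and $v_1=-v_2$. Choosing signs so that $y_1\le0\le v_1$ shows that the point is equivalent to $P(v_*)$, an interior point of $\Sigma$. The last claim now follows from Proposition~\ref{prop:strip}.
\end{proof}

The next theorem is our main result.

\begin{theorem}[Three-candidate formula]\label{thm:main}
Let $n,\omega>0$, consider any solution of \eqref{eq:model} with $A_1,A_2>0$, and let $W$ be a window with lag set $L$. Put
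\[
\ell_-=\max\{\ell\in L:\ell\le\ell_*\},\qquad
\ell_+=\min\{\ell\in L:\ell\ge\ell_*\},\qquad
\ell_0=\min\{\ell\in L:\ell\ge0\}.
\]
Let $r_\partial$ be the smaller value of $r$ at the two ends of $W$. Undefined terms below are read as $+\infty$. Then:
\begin{enumerate}
\item The minimum over the window is
\begin{equation}\label{eq:main}
r_W=\min\bigl\{r_\partial,\ |F(\ell_-)|,\ |F(\ell_+)|,\ G(\ell_0)\bigr\}.
\end{equation}
In particular, at a resonant pair, $\rres=\min\{|F(\ell_-)|,|F(\ell_+)|,G(\ell_0)\}$ with $L$ given by \eqref{eq:Lres}.
\item At every minimiser $t$ interior to $W$, the point $\chi(t)$ is equivalent to a point of $\Gamma_P$ with lag $\ell_-$ or $\ell_+$, or to the point of $\Gamma_Q$ with lag $\ell_0$.
\item If $\omega\ge1$ and $V_1>V_2$, only the points of $\Gamma_P$ occur in Part~2, and $G(\ell_0)$ can be omitted from \eqref{eq:main}.
\end{enumerate}
\end{theorem}

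\begin{proof}
By Proposition~\ref{prop:strip},
\begin{equation}\label{eq:barrier}
r(Y)\ge r_W\qquad\text{whenever } Y\in\Sigma \text{ and } \ell(Y)\in L .
\end{equation}
Hence no term in \eqref{eq:main} is smaller than $r_W$, and Part~1 follows from Part~2.

Let $t$ be a minimiser interior to $W$. Every beat containing $t$ belongs to $W$. So every $X\in\Sigma$ equivalent to $\chi(t)$ satisfies $\ell(X)\in L$, $\dot R=0$ and $\ddot R\ge0$. There are three cases.

\medskip
\textit{1) The case $g=0$.}
Here $y_1y_2\geq0$, and we choose signs so that $y_1,y_2\ge0$ and $v_2\le0$. Then $X=Q(\phi)$ for some $\phi\in[0,\pi]$. If $v_1\ge0$, then $\dot g=k_1v_1-k_2v_2\ge0$. If $v_1<0$, then $\dot q<0$, and $\ddot R=-2\dot q\dot g\ge0$ again gives $\dot g\ge0$. By Proposition~\ref{prop:profiles}, $X\in\Gamma_Q$. As $G$ is strictly increasing, \eqref{eq:barrier} forces $\ell(X)=\ell_0$.

\medskip
\textit{2) The case $g\ne0$ and $y_1y_2\le0$.}
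Now $\dot q=0$. Choose signs so that $y_1\le0\le y_2$ and $v_1=-v_2=v\ge0$. Then $X=P(v)$ and $g<0$, so $\ddot R=-2\ddot qg\ge0$ gives $\ddot q\ge0$. Thus $X\in\Gamma_P$. The monotonicity of $|F|$ on each side of $\ell_*$, together with \eqref{eq:barrier}, forces $\ell(X)\in\{\ell_-,\ell_+\}$.

\medskip
\textit{3) Exclusion of the case $g\ne0$ and $y_1y_2>0$.}
Again $\dot q=0$. Choose $X\in K$ with $y_1,y_2>0$ and $v_1=-v_2=v\ge0$. Then $\ell(X)>0$ and $v<m$, so
\[
r_W=\frac{S_1(v)}{\Omega_1}+\frac{S_2(v)}{\Omega_2}>
\frac{S_1(m)}{\Omega_1}+\frac{S_2(m)}{\Omega_2}=|f(m)|=:r_0 .
\]
We construct a path $\gamma$ in $K$ that contradicts \eqref{eq:barrier}.
\begin{itemize}
\item If $V_1\ge V_2$, let $\gamma$ follow the curve $P$ from $P(m)$ to $P(0)$. It starts at a non-positive lag. Since $\bar v=m$, the function $f$ is decreasing on $[0,m]$, so $f\ge f(m)=-r_0$.
\item If $V_1<V_2$, let $\gamma$ first follow the line $\chi_1=0$ from the origin to $P(m)$, and then follow $P$ to $P(0)$. On the first piece, $R=(V_2^2-p^2)/\Omega_2^2+(p-V_1)^2$ with $p=|v_2|\in[V_1,V_2]$. This decreases in $p$ because $\Omega_2<1$, so $r\le r_0$ there. On the second piece $S_2>S_1$, so $f>0$.
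\end{itemize}
In both cases $\gamma$ starts with $\ell\le0$ and $r<r_W$, and ends with $\ell=w$. It therefore passes through the lag $\ell_0\in[0,w]$. By \eqref{eq:barrier}, there is a first point $X'$ of $\gamma$ at which $r=r_W$. This point lies on the curve $P$. Since $f\ge-r_0>-r_W$, it has $y_1+y_2=r_W$, with $y_1\le0$.

Use $(y_1,y_2)$ as coordinates on $K$, so that
\[
\ell=\frac1{\Omega_1}\arcsin\frac{y_1}{A_1}+\frac1{\Omega_2}\arcsin\frac{y_2}{A_2}.
\]
Join $X'$ to $X$ by the segment $y_1+y_2=r_W$, along which $y_1$ increases. Between its ends we have $|y_i|<A_i$. The function
\[
v_1^2-v_2^2=V_1^2-V_2^2-\Omega_1^2y_1^2+\Omega_2^2(r_W-y_1)^2
\]
is strictly concave in $y_1$ and vanishes at both ends. It is therefore positive between them, and there
\[
\frac{d\ell}{dy_1}=\frac1{|v_1|}-\frac1{|v_2|}<0 .
\]
Hence $\ell(X')>\ell(X)>0$. The path $\gamma$ then passes through the lag $\ell(X)\in L$ strictly before $X'$, at a point with $r<r_W$. This contradicts \eqref{eq:barrier} and completes the proof of Part~2.

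\medskip
For Part~3, \eqref{eq:k} gives $\Omega_2k_1\ge\Omega_1k_2$, and so $k_1>k_2$. Wherever $g=0$ we then have $\Omega_1|y_1|\le\Omega_2|y_2|$, and hence $v_1^2-v_2^2\ge V_1^2-V_2^2>0$. Both $\dot q=v_1+v_2$ and $\dot g=k_1v_1-k_2v_2$ have the sign of $v_1$. Thus $\ddot R<0$, and the first case cannot occur.
\end{proof}

\subsection{Impulse response}
Consider the unit impulse $(q,\dot q,z,\dot z)(0)=(0,1,0,0)$. Other magnitudes follow by scaling. Here
\[
\chi(t)=(\Omega_1t,\ \pi-\Omega_2t),\qquad \lambda=\frac\pi{\Omega_2},\qquad
V_1=\frac{\Omega_1^2k_2}{k_1+k_2},\qquad V_2=\frac{\Omega_2^2k_1}{k_1+k_2},
\]
and the beat $B_1$ starts at $t=0$. From \eqref{eq:freq} and \eqref{eq:k},
\begin{equation}\label{eq:gaps}
A_1-A_2=\frac{1-\omega}{\Omega_1-\Omega_2},\qquad V_2-V_1=\frac{\omega^2-1-n^2}{\Omega_1^2-\Omega_2^2}.
\end{equation}
In the tuned case only one candidate survives. Put $x=n/\sqrt{n^2+4}$ and
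\[
\Phi_x(s)=\sqrt{1-x^2}\,\max_{0\le u\le s}\ \sin u\,\sin\bigl(x(s-u)\bigr),\qquad 0\le s\le\pi/2 .
\]
The local coordinates $u$ and $s$ are those used in \cite[Theorem~3]{JL} near the first envelope node.

\begin{theorem}[Depth and time of the minimum]\label{thm:tuned}
Consider the unit impulse response with $\omega=1$ and any $n>0$.
\begin{enumerate}
\item The function $\Phi_x$ is strictly increasing. On the beat $B_j=[2\pi(j-1)/n,\,2\pi j/n]$,
\[
\min_{B_j}r=\Phi_x(s_j),\qquad s_j=\dist\Bigl(\frac{(2j-1)\pi}{2x},\,\pi\Z\Bigr).
\]
Every minimiser is a turning point within distance $s_j$ of $(2j-1)\pi/n$.
\item At a resonant pair, let $\varepsilon=1$ if $\delta$ is odd, $\varepsilon=0$ if $\delta\equiv2\pmod4$, and $\varepsilon=2$ if $\delta\equiv0\pmod4$. Then
\[
\rres=\Phi_{\delta/a}\Bigl(\frac{\varepsilon\pi}{2\delta}\Bigr).
\]
This value is attained in $B_j$ exactly when $(2j-1)a\equiv\pm\varepsilon\pmod{2\delta}$.
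\item At a resonant pair, let $M$ be the least positive odd integer with $Ma\equiv\pm\varepsilon\pmod{2\delta}$. The first time $T_{\min}\geq0$ at which $r=\rres$ satisfies $|T_{\min}-M\pi/n|\le\varepsilon\pi/(2\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Omega_1-\Omega_2=n$, $\Omega_1+\Omega_2=n/x$ and $w=\pi n/2$. Moreover $A_1=A_2=\rho:=\frac12\sqrt{1-x^2}$, $V_1+V_2=1$ and $V_1>V_2$. Hence $v_*=0$ and $\ell_*=w$. The domain of $F$ contains $[0,w]$, because $\ell(P(m))<0$.

We first show that $|F(w-ns)|=\Phi_x(s)$ for $0\le s\le\pi/2$. Both sides vanish at $s=0$, so let $s>0$. Write $\chi=(\xi_1-\pi/2,\ \pi/2-\xi_2)$, $u=(\xi_1+\xi_2)/2$ and $u'=(\xi_2-\xi_1)/2$. Then
\[
w-\ell=n(u+u'/x),\qquad q=-2\rho\sin u\sin u' .
\]
On the flow line $\ell=w-ns$ we thus have $u'=x(s-u)$. Its point on $\Gamma_P$ has $\xi_i=\arcsin(v/V_i)$ with $v>0$. Hence $\xi_2>\xi_1>0$, that is, $0<u<s$. Since $\dot q=0$ there, this $u$ is a critical point of $\sin u\sin(x(s-u))$. That function is strictly log-concave on $(0,s)$, so the point is its maximiser. This proves the identity, and Proposition~\ref{prop:profiles} shows that $\Phi_x$ is strictly increasing. At the same point,
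\begin{equation}\label{eq:offset}
|\chi_1+\chi_2|=2u'\le2xs\le ns ,
\end{equation}
which also holds for $s=0$.

Since $1/\Omega_2=\frac n2(1+1/x)$, the lag set of $B_j$ is
\[
L_j=w\pm n\,\frac{(2j-1)\pi}{2x}+\pi n\Z .
\]
So $\ell_-=w-ns_j$, while $\ell_+$ either equals $\ell_-$ or lies outside the domain of $F$. At the ends of a beat, $q=2\rho\sin\chi_1$ and $\dot q=\cos\chi_1$. Hence $r_\partial\ge2\rho>\Phi_x(s_j)$. Theorem~\ref{thm:main}, including its Part~3, gives the value of the minimum. Its location follows from \eqref{eq:offset} and Proposition~\ref{prop:strip}, since $\chi_1(t)+\chi_2(t)-2\pi j=nt-(2j-1)\pi$.

At resonance $x=\delta/a$, so $s_j=\frac{\pi}{2\delta}\dist((2j-1)a,2\delta\Z)$, which is periodic in $j$. The integers $(2j-1)a+2\delta k$ fill the class $a+2\gcd(a,\delta)\Z$. If $\delta$ is odd, this is the set of odd integers. If $\delta$ is even, then $\sigma$ is odd, $\gcd(a,\delta)=2$, and the class is $\delta+2+4\Z$. In each case its least absolute value is $\varepsilon$. Parts~2 and~3 now follow from Part~1.
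\end{proof}

The remaining maximisation can be removed with a small error that is uniform in the coupling.

\begin{theorem}[Closed-form enclosure]\label{thm:closed}
For $0<x<1$ and $0<s\le\pi/2$,
\[
1\le\frac{\Phi_x(s)}{\sqrt{1-x^2}\,\sin(s/2)\sin(xs/2)}\le1+0.012\Bigl(\frac{2s}\pi\Bigr)^4 .
\]
Consequently, for the tuned unit impulse response at any resonant pair,
\begin{equation}\label{eq:closed}
\hat r\le\rres\le\Bigl(1+0.012\,\frac{\varepsilon^4}{\delta^4}\Bigr)\hat r,\qquad
\hat r=\frac{2\sqrt{\tau\sigma}}{\tau+\sigma}\,\sin\frac{\varepsilon\pi}{4(\tau-\sigma)}\,\sin\frac{\varepsilon\pi}{4(\tau+\sigma)} .
\end{equation}
\end{theorem}

\begin{proof}
Taking $u=s/2$ gives the lower bound. For the upper bound, let $\eta(u)=\log\sin u+\log\sin(x(s-u))$ and $c(p)=1-p\cot p$. Then
\[
\eta''(u)\le-\frac1{u^2}-\frac1{(s-u)^2}\le-\frac8{s^2},\qquad
\eta'(s/2)=\frac2s\bigl(c(xs/2)-c(s/2)\bigr).
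\]
For $|p|<\pi$, $c(p)$ is a power series in $p^2$ with positive coefficients and no constant term. Hence $0\le c(xs/2)\le c(s/2)\le(1-\pi/4)(2s/\pi)^2$. By Taylor's theorem,
\[
\max\eta-\eta(s/2)\le\frac{s^2}{16}\,\eta'(s/2)^2\le\frac{(1-\pi/4)^2}{4}\Bigl(\frac{2s}\pi\Bigr)^4\le0.0116\Bigl(\frac{2s}\pi\Bigr)^4 .
\]
Finally, $e^{0.0116y}\le1+0.012y$ on $[0,1]$ by convexity. Substituting the values of $x$ and $s$ from Theorem~\ref{thm:tuned} gives \eqref{eq:closed}, in which all terms vanish if $\varepsilon=0$.
\end{proof}

The relative width of \eqref{eq:closed} is $1.2\%$ for $\delta=1$ and at most $0.075\%$ for every other non-degenerate pair.

\begin{remark}[Comparison with \cite{JL}]\label{rem:compare}
A lobe is an interval between consecutive zeros of $q$. The minimiser found above lies in the lobe $0\le u\le s_j$, one end of which is the envelope node $t=(2j-1)\pi/n$. This confirms Parts~1 and~3 of \cite[Theorem~2]{JL}.

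Part~2 of that theorem says that $R$ first decreases and then increases on every lobe touching an envelope node. This would make $t=\pi/n$ a local maximum. At that instant $\dot q=-x\sin\frac{\pi a}{2\delta}$ and $\dot z=\cos\frac{\pi a}{2\delta}$, so $\dot R=nx\sin(\pi a/\delta)$. Since $\gcd(a,\delta)\le2$, this is non-zero for $\delta\ge3$, and Part~2 fails for those pairs. The envelope nodes also need not give the same minimum. The first node, used for the estimate $T_{\min}\approx\pi/n$ in \cite{JL}, gives $\rres$ exactly when $M=1$.
\end{remark}

\section{Controller design}
Two objectives for an impulsive disturbance are formulated in \cite{JL}. Absorption asks for a small inscribed radius, and containment asks for a large one.

With $\omega=1$, complete absorption occurs for only countably many couplings, since $s_j=0$ requires $x$ to be rational. Adjusting the controller frequency removes this obstruction.

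\begin{theorem}[Absorption at every coupling]\label{thm:absorb}
For every $n>0$ there is an $\omega\in[1,\sqrt{1+n^2}]$ for which the impulse response satisfies $q(T)=\dot q(T)=0$ at a time $T$ in the first beat, with
\[
T\le\frac\pi n+\frac\pi4 .
\]
For $\omega$ outside this interval, $r(t)\ge r_\infty>0$ for all $t$.
\end{theorem}

\begin{proof}
By \eqref{eq:gaps}, $r_\infty=0$ exactly on the stated interval. Theorem~\ref{thm:degenerate} then gives the last claim.

Take $W=B_1$. On the interval, $\ell_*$ and $\ell_0=\dist(\pi/\Omega_2,2w\Z)$ are continuous in $\omega$. At $\omega=1$ we have $\ell_*=w\ge\ell_0$. At $\omega=\sqrt{1+n^2}$ we have $v_*=V_1=V_2$, so $\ell_*=0\le\ell_0$. Hence $\ell_*=\ell_0\in L_1$ for some $\omega$.

For this $\omega$, write $P(v_*)=(-p_1,p_2)$. Proposition~\ref{prop:strip} gives a zero $T\in B_1$ of $r$ with
\[
|(\Omega_1-\Omega_2)T-\pi|=|p_1-p_2|\le\pi/2 .
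\]
The equation $f(v_*)=0$ implies $\Omega_2\sin p_1\cos p_2=\Omega_1\cos p_1\sin p_2$, or equivalently
\[
(\Omega_1+\Omega_2)\sin(p_1-p_2)=(\Omega_1-\Omega_2)\sin(p_1+p_2).
\]
Using $|p|\le\frac\pi2|\sin p|$ for $|p|\le\pi/2$, and then \eqref{eq:freq}, we obtain
\[
T\le\frac{\pi}{\Omega_1-\Omega_2}+\frac{\pi}{2(\Omega_1+\Omega_2)}\le\frac\pi n+\frac\pi4 .\qedhere
\]
\end{proof}

For containment, the examples of \cite{JL} impose a lower bound on the beat ratio $(\Omega_1+\Omega_2)/(\Omega_1-\Omega_2)$ and select $\delta=1$ from a plot. We prove that this choice is optimal.

\begin{theorem}[Optimal tuned containment]\label{thm:contain}
Let $\omega=1$ and $N\ge1$, and let $a_0$ be the least odd integer with $a_0\ge\max(N,3)$. Among all $n>0$ with beat ratio at least $N$, the quantity $\inf_{t\ge0}r(t)$ for the unit impulse has a unique maximiser, given by
\[
(\tau,\sigma)=\Bigl(\frac{a_0+1}2,\frac{a_0-1}2\Bigr),\qquad n=\frac2{\sqrt{a_0^2-1}} .
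\]
\end{theorem}

\begin{proof}
The constraint is $x\le1/N$, and we have $a_0\le3N$. By \eqref{eq:closed}, the stated pair satisfies
\[
a_0\,\rres\ge\sqrt{1-a_0^{-2}}\;\sin\frac\pi4\;a_0\sin\frac{\pi}{4a_0}\ge2\sin\frac\pi{12}>\frac12,
\]
because the middle expression increases with $a_0\geq3$. Non-resonant couplings and pairs with $\delta=2$ give zero, by Theorems~\ref{thm:degenerate} and~\ref{thm:tuned}. For $\delta\ge3$ we have $s=\varepsilon\pi/(2\delta)\le\pi/4$, so
\[
\rres\le\frac{xs^2}4\le\frac{\pi^2}{64N}\le\frac{3\pi^2}{64a_0}<\frac1{2a_0}.
\]
For $\delta=1$, the integer $a\ge a_0$ is odd and $\rres=\Phi_{1/a}(\pi/2)$. If $0<x\le1/3$ and $0<p\le\pi/2$, then
\[
\frac{\partial}{\partial x}\log\bigl(\sqrt{1-x^2}\sin xp\bigr)=p\cot xp-\frac{x}{1-x^2}\ge\frac\pi2\cot\frac\pi6-\frac38>0 .
\]
Thus $\Phi_{1/a}(\pi/2)$ decreases strictly with $a$, and $a=a_0$ is the unique optimum.
\end{proof}

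This design has $T_{\min}\le\pi/n+\pi/2$. It remains optimal under an additional deadline whenever it meets that deadline.

Taking $N=1$ gives the pair $(2,1)$, for which \eqref{eq:closed} yields $\rres<0.175$. No tuned coupling can therefore keep $3.1\%$ of the impulse energy in the host at all times. For $\omega<1$, by contrast, Theorem~\ref{thm:degenerate} and \eqref{eq:gaps} guarantee the fraction $(1-\omega)^2/((1-\omega)^2+n^2)$ without any resonance condition.

\section{Examples}
All examples use the unit impulse.

\subsection{Case A -- Absorption}
The tuned pair $(41,35)$ has $\varepsilon=0$ and $M=3$. The host is first emptied at exactly $T_{\min}=3\pi/n\approx59.5$, three times the first-node estimate.

Next take $n=11/60$ and $\omega=61/60$. Then $\Omega_1^2=61/50$, $\Omega_1/\Omega_2=6/5$ and $V_1=V_2=1/2$. Both $q$ and $\dot q$ vanish at $T=6\pi/\Omega_1\approx17.07$. The ratio $6/5$, used for containment in \cite{JL}, thus gives complete absorption with a detuning of less than $2\%$.

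\subsection{Case B -- Containment}
For $\omega=1$ and $N=10$, Theorem~\ref{thm:contain} shows that $(6,5)$ is optimal. The enclosure \eqref{eq:closed} gives $0.0502<\rres<0.0509$, in agreement with the value $0.05075$ reported in \cite{JL}.

The tuned pair $(29,24)$ meets the same beat requirement. It has $s_1=3\pi/10$ and $s_2=\pi/10$. The minimum in the first beat is about $0.0201$, whereas $\rres\approx0.00231$ is reached in the second. Using the first node alone would overstate the guaranteed radius by a factor of more than eight.

Finally, take $n^2=1/2$ and $\omega=3/2$. Then $(\tau,\sigma)=(2,1)$, $V_1=1/3$, $V_2=2/3$ and $\ell_0=0$. We find $\rres=G(0)=r_\infty=1/3$, attained at $t=\pi/\Omega_2$ with $q=0$. Every turning point has $\cos\Omega_2t=(\sqrt3-1)/2$ and $|q|\approx0.85$. So the profile $G$ cannot be dropped from \eqref{eq:main} in general.

\section{Conclusions}
For two undamped, gyroscopically coupled linear oscillators with both modes excited, the minimal host energy over a window is determined by three candidate points and the ends of the window. This holds for every coupling and detuning. For the tuned impulse response, a single candidate remains, and at resonance a congruence selects the deepest beat. The formulas identify the optimal tuned containment design under a beat-ratio constraint, and show that detuning permits complete absorption of an impulse at every non-zero coupling. The proofs rely on there being two undamped modes, so damped systems and larger networks are not covered.

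\end{document}
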